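# A Linear Ascent Proof for Wilhelmsen's Nearest Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the convex cone generated by a finite subset of $\mathbb R^n$, and let $q\in\mathbb R^n$. Wilhelmsen proved that his algorithm, in exact arithmetic, stops with the point of $K$ nearest to $q$, written as a positive combination of at most $n$ generators. We prove this by following the linear quantity $\langle q,Q\rangle$, where $Q$ is the current point. One identity shows both that each move is possible and that it makes progress, so termination requires no comparison of distances.

The same identity bounds the progress of every cycle from below. Under a greedy choice of generators, this gives an error estimate for the intermediate rules in positive linear approximation.

*Key words and phrases.* Polyhedral cone, nearest point, finite termination, nonnegative least squares, cubature.

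## 1. Introduction

Let $E$ be a finite subset of $\mathbb R^n$, and let

$$K=\Big\{\sum_{f\in E}\lambda_f f:\ \lambda_f\ge 0\Big\}.$$

For a given $q\in\mathbb R^n$, the algorithm of Wilhelmsen [8] seeks the point $p\in K$ nearest to $q$. It keeps a working set of generators and a point $Q$ in their cone. After adding a generator, it moves $Q$ toward the projection of $q$ on the span of the working set, discarding generators whose weights reach zero. His main result [8, Theorem 2] is that this process ends, however the entering generators are chosen, and expresses $p$ as a positive combination of at most $n$ of them.

Lawson and Hanson [6, Chapter 23] give essentially the same algorithm, and Wolfe [9] gives its counterpart for polytopes. The usual termination proof shows that the algorithm never reaches the projection for the same working set twice. This rests on two facts, which are proved separately:

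A. A move has positive length, even though the entering generator starts with weight zero.

B. A move of positive length reduces the distance to $q$.

Wilhelmsen proves these in [8, Lemma 2], using support hyperplanes, a perturbation along a segment, and the Pythagorean theorem. The shortest accounts we know do not prove A. Those in [1, Section 2.2] and [2, Section 1.1] are sketches for Wolfe's method and take it for granted. The proof in [4, Theorem 3.1] treats algorithms that begin each cycle with an additional descent step, which Wilhelmsen's does not take.

We measure progress by $\langle q,Q\rangle$, and then A and the analogue of B become the same inequality. Fact A holds because the entering generator has a positive coefficient in the projection. The rate at which $\langle q,Q\rangle$ increases is a positive multiple of that very coefficient.

This is the sense in which the proof is simpler. Termination no longer uses the minimizing property of projections, convexity of the distance, or the geometry of faces, and one computation covers every move. The cost is an orthogonality relation, which takes one line to carry from move to move. The earlier proofs are already short, so the saving is a step of the argument more than a number of lines. The arguments for linear independence, the stopping test, and the final count of subsets are the customary ones.

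Section 2 contains the preliminaries and further credits. The idea is explained in Section 3, and the algorithm and complete proof are in Section 4. Section 5 derives the error estimate, and Section 6 works an example.

## 2. Background and Preliminaries

The closest earlier argument is that of Goldfarb and Idnani [5] for their dual method of quadratic programming; see [7, Section 4] for a recent account. Our invariant (2) is part of theirs, and the substitution $y=P-Q$ below corresponds to [7, Lemma 4.1(ii)]. They measure progress by a quadratic function, which here would be $\frac12\|Q\|^2$, and compute its increment separately. Positivity of the entering coefficient is also proved in [6, Lemma 23.17] and [8, Lemma 2]. We have not seen the linear measure of progress used for this algorithm.

None of those results is assumed. We need only two standard properties.

*Property P1.* For $F\subset E$ there is a unique point $P(F)\in\operatorname{span}F$, the orthogonal projection of $q$, such that

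$$\langle P(F),y\rangle=\langle q,y\rangle,\qquad y\in\operatorname{span}F. \tag{1}$$

In particular, $P(\emptyset)=0$. When $F$ is linearly independent, the coefficients of $P(F)$ are found from the nonsingular linear system obtained by letting $y$ run through $F$.

*Property P2.* If $Q\in K$, $\langle q-Q,Q\rangle=0$, and $\langle q-Q,f\rangle\le0$ for all $f\in E$, then $Q$ is the unique point of $K$ nearest to $q$. Indeed, for every other $y\in K$,

$$\|q-y\|^2=\|q-Q\|^2-2\langle q-Q,y\rangle+\|y-Q\|^2>\|q-Q\|^2 .$$

## 3. Description of the Proof

When a generator $e$ enters the working set $F$, the residual $q-Q$ is orthogonal to the other members of $F$, and $\sigma=\langle q-Q,e\rangle$ is positive. Moving $Q$ part of the way to $P=P(F)$ multiplies all these inner products by a common factor. The pattern therefore lasts until a projection is reached.

While it lasts, taking the inner product of a vector in $\operatorname{span}F$ with $P-Q$ reads off $\sigma$ times its coefficient of $e$. Applied to $P-Q$ itself, this shows that the weight of $e$ grows. Applied to $P$, it shows that $\langle q,Q\rangle$ grows.

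## 4. The Algorithm

The algorithm maintains a set $F\subset E$, weights $\lambda_f\ge0$ for $f\in F$, and the point $Q=\sum_{f\in F}\lambda_f f$. All arithmetic is exact.

*Step 0.* Set $F=\emptyset$, so that $Q=0$.

*Step 1.* If $\langle q-Q,f\rangle\le0$ for all $f\in E$, stop. Otherwise choose any $e\in E$ with $\langle q-Q,e\rangle>0$, and adjoin it to $F$ with weight $\lambda_e=0$.

*Step 2.* Compute $P=P(F)=\sum_{f\in F}\beta_f f$. Let $\rho$ be the largest number in $[0,1]$ such that

$$\gamma_f=(1-\rho)\lambda_f+\rho\beta_f\ge0\qquad\text{for all } f\in F.$$

*Step 3.* Replace each $\lambda_f$ by $\gamma_f$, so that $Q$ becomes $Q+\rho(P-Q)$. Remove from $F$ all generators of weight zero. Go to Step 1 if $\rho=1$, and to Step 2 otherwise.

This is the algorithm of [8, Section 4] with its cases merged. Its initial step is our first round of Steps 1–3, and its test $q=Q$ is contained in our stopping test. Its case in which all $\beta_f\ge0$ is our case $\rho=1$. In the remaining case our $\rho$ is its least ratio $\min\rho_i$. (The expression $\min\lambda_i$ there is a misprint, as [8, Section 3] shows.)

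One execution of Steps 2 and 3 is called a *pass*. The passes between consecutive visits to Step 1 form a *cycle*. By Step 3, all weights are positive on arrival at Step 1, and only $\lambda_e$ can be zero at the start of a pass.

**LEMMA 1.** *On arrival at Step 1, $Q=P(F)$. The set $F$ is always linearly independent.*

*Proof.* On arrival at Step 1 we have $Q\in\operatorname{span}F$. Also $q-Q\perp F$, since either $F=\emptyset$ or the last pass had $\rho=1$. Thus $Q=P(F)$. The entering generator is not orthogonal to $q-Q$, so it lies outside $\operatorname{span}F$. ∎

**LEMMA 2.** *Every pass begins with $e\in F$ and*

$$\sigma\equiv\langle q-Q,e\rangle>0,\qquad \langle q-Q,f\rangle=0\quad(f\in F,\ f\ne e), \tag{2}$$

*and increases $\langle q,Q\rangle$ by $\rho\sigma\beta_e>0$.*

*Proof.* By Lemma 1 and the choice of $e$, a cycle begins with $e\in F$ and (2). Consider any pass that begins this way. For $y=\sum_{f\in F}y_f f$, equations (1) and (2) give

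$$\langle P-Q,y\rangle=\langle q-Q,y\rangle=\sigma y_e. \tag{3}$$

With $y=e$, this shows that $P\ne Q$. With $y=P-Q$, it then gives $\beta_e>\lambda_e\ge0$. The other weights are positive, so $\rho>0$ and $\gamma_e>0$. With $y=P$, and using (1), it gives

$$\langle q,P-Q\rangle=\langle P,P-Q\rangle=\sigma\beta_e .$$

Hence $\langle q,Q\rangle$ increases by $\rho\sigma\beta_e>0$.

The pass keeps $e$ in $F$, and since $q-P\perp F$, it multiplies each inner product in (2) by $1-\rho$. If $\rho<1$, the next pass therefore begins in the same way. ∎

Wilhelmsen's theorem now follows.

**THEOREM 1.** *Let $E\subset\mathbb R^n$ be finite and let $q\in\mathbb R^n$. For any choices in Step 1, the algorithm stops after finitely many steps. The point of $K$ nearest to $q$ is then*

$$p=\sum_{f\in F}\lambda_f f,$$

*where all $\lambda_f>0$ and $F\subset E$ is linearly independent, so that $|F|\le n$. (The sum is empty if $p=0$.)*

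*Proof.* By the maximality of $\rho$, a pass with $\rho<1$ removes a generator, so every cycle ends. On arrival at Step 1, the number $\langle q,Q\rangle=\langle q,P(F)\rangle$ depends only on $F$, and by Lemma 2 it strictly increases from visit to visit. Thus no subset of $E$ occurs there twice, and the algorithm stops. Lemma 1 and Property P2 give the remaining assertions. ∎

## 5. The Positive Linear Approximation Problem

Wilhelmsen [8, Section 5] suggests stopping early and accepting an intermediate point as an approximation. Identity (3) also measures the quality of these points. Write $p_j$ for the value of $Q$ after $j$ cycles, with $p_0=0$.

**THEOREM 2.** *In the setting of Theorem 1, if the cycle from $p_j$ to $p_{j+1}$ has entering generator $e$, then*

$$\|q-p_{j+1}\|^2\le\|q-p_j\|^2-\frac{\langle q-p_j,e\rangle^2}{\|e\|^2}. \tag{4}$$

*Proof.* Put $a=\|e\|^2$ and $\sigma_0=\langle q-p_j,e\rangle$. In each pass, (3) and the Cauchy–Schwarz inequality give

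$$\sigma^2=\langle P-Q,e\rangle^2\le a\|P-Q\|^2=a\sigma(\beta_e-\lambda_e).$$

Thus $a\beta_e\ge s$, where $s=\sigma+a\lambda_e$. The pass replaces $s$ by $(1-\rho)s+\rho a\beta_e\ge s$. Since $s$ starts at $\sigma_0$, we have $\beta_e\ge\sigma_0/a$ throughout the cycle.

Each pass lowers $\sigma$ by $\rho\sigma$, and the cycle ends with $\sigma=0$. Summing over its passes and using Lemma 2,

$$\langle q,p_{j+1}-p_j\rangle=\sum\rho\sigma\beta_e\ge\frac{\sigma_0}{a}\sum\rho\sigma=\frac{\sigma_0^2}{a}.$$

Finally, Lemma 1 and (1) give $\|q-p_i\|^2=\|q\|^2-\langle q,p_i\rangle$ for $i=j,\,j+1$. ∎

The right side of (4) is $\min_t\|q-p_j-te\|^2$. So a cycle does at least as well as an exact line search along $e$, however many generators it discards. In the coordinate version of the method in [4], that line search is performed explicitly. For Wolfe's method on polytopes, an estimate of this type is proved in [1, Theorem 6] for cycles with at most one shortened move.

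Now let $L$ be a linear functional on a space with basis $\varphi_1,\dots,\varphi_n$, consisting of real functions on a set $D$. As in [8], put

$$M=(L\varphi_1,\dots,L\varphi_n),\qquad v(x)=(\varphi_1(x),\dots,\varphi_n(x)).$$

Assume that $L$ has a representation with nonnegative weights on a finite set $T\subset D$, that is, $M=\sum_{x\in T}w_xv(x)$ with $w_x\ge0$. The weights need not be known. Take $q=M$ and let $E$ consist of the nonzero vectors $v(x)$, $x\in T$. Each $p_j=\sum\lambda_xv(x)$ defines a rule $L_jg=\sum\lambda_xg(x)$ with positive weights and at most $n$ nodes. By Theorem 1, the last rule equals $L$.

**COROLLARY.** *Under these assumptions, suppose that Step 1 always chooses $e$ to maximize $\langle M-Q,e\rangle/\|e\|$. Let $W=\sum_{x\in T}w_x\|v(x)\|$. Then every rule $L_j$ produced satisfies*

$$|Lg-L_jg|\le\frac{W\|c\|}{\sqrt{j+1}},\qquad g=\sum_{i=1}^n c_i\varphi_i .$$

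*Proof.* We use the standard recurrence for greedy approximation (see [3]). Let $r_j=\|M-p_j\|^2$, so that $r_0\le W^2$. If $e$ enters at $p_j$, then

$$r_j=\langle M-p_j,M\rangle=\sum_{x\in T}w_x\langle M-p_j,v(x)\rangle\le W\,\frac{\langle M-p_j,e\rangle}{\|e\|}.$$

By (4), $r_j-r_{j+1}\ge r_j^2/W^2\ge r_jr_{j+1}/W^2$. Hence $1/r_{j+1}\ge1/r_j+1/W^2$ unless $r_{j+1}=0$, and induction gives $r_j\le W^2/(j+1)$. Now apply the Cauchy–Schwarz inequality to $Lg-L_jg=\langle c,M-p_j\rangle$. ∎

## 6. A Numerical Example

Take $q=(1,2,9)$ and the generators $e_1=(1,0,0)$, $e_2=(0,1,0)$, $e_3=(1,1,1)$. Let Step 1 choose the first eligible generator. Table 1 lists the passes. In each row the last column increases by $\rho\sigma\beta_e$, as Lemma 2 states.

**TABLE 1**

| Cycle | $e$ | $F$ | $\rho$ | $\sigma$ | $\beta_e$ | New $Q$ | New $\langle q,Q\rangle$ |
|---|---|---|---|---|---|---|---|
| 1 | $e_1$ | $e_1$ | 1 | 1 | 1 | $(1,0,0)$ | 1 |
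| 2 | $e_2$ | $e_1,e_2$ | 1 | 2 | 2 | $(1,2,0)$ | 5 |
| 3 | $e_3$ | $e_1,e_2,e_3$ | 1/9 | 9 | 9 | $(1,2,1)$ | 14 |
| 3 | $e_3$ | $e_2,e_3$ | 1/4 | 8 | 5 | $(2,2,2)$ | 24 |
| 3 | $e_3$ | $e_3$ | 1 | 6 | 4 | $(4,4,4)$ | 48 |

The final residual $(-3,-2,5)$ meets the stopping test, so $p=4e_3$. The third cycle discards two generators and lowers the squared distance from 81 to 38. Theorem 2 guarantees a decrease of at least 27.
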